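# Marginal density estimation for autoregressions on a Riemannian manifold: a topological obstruction to the parametric rate

Claude

*Autonomous unpublished manuscript*

## Abstract

For α-mixing observations on a closed $d$-dimensional Riemannian manifold, Pelletier's kernel estimator of a $C^2$ density has mean squared error of order $n^{-4/(d+4)}$ under standard conditions. We study how far this can be improved for autoregressions $X_t=\Phi(X_{t-1},\varepsilon_t)$. Here $\Phi$ is smooth and known, each $\Phi(x,\cdot)$ is a diffeomorphism, and the unknown innovation density is bounded below and bounded in $C^2$.

For an open dense set of maps $\Phi$, the minimax integrated squared error is $O(\log n/n)$ in every dimension. The logarithm is forced by topology. If the manifold is not an H-space, then for every $\Phi$ the minimax squared error, at each point and integrated, is at least of order $\log n/n$. The sphere $\mathbb S^d$ carries an autoregression with rate $O(1/n)$ if and only if $d\in\{1,3,7\}$. For a spherical AR(1) model with unknown coefficient $|\rho|\le\rho_0<1$, we find the minimax rate uniformly in $\rho$.

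**Key words:** Density estimation, Riemannian manifolds, Autoregressive process, Minimax lower bound, H-space.

## 1 Introduction

Time series of directions, rotations or shapes take their values in a manifold. Pelletier (2005) defined a kernel density estimator for independent data of this kind. Abdillahi Isman, Nefzi, Mbaye, Khardani and Yao showed that its mean squared error remains of order $n^{-4/(d+4)}$ for polynomially α-mixing processes with bounded joint densities. They illustrate this on first-order autoregressions on a sphere and a cylinder. They also stress that the curse of dimensionality is harder to handle on a manifold, because the geometry caps the bandwidth.

Their rate cannot be improved over the whole mixing class, which contains the independent sequences. For autoregressions one can hope for more. Frees (1994) and Giné and Mason (2007) showed that the density of a function of several independent variables can often be estimated with squared error $O(1/n)$. This parametric rate was obtained for marginal densities of real time series by Saavedra and Cao (1999), Schick and Wefelmeyer (2007), Kim et al. (2015) and Truquet (2016).

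Such results need a nondegeneracy condition, typically a square-integrable density for the predictable part, or a nowhere vanishing derivative as in Schick and Wefelmeyer (2013). The closest precedent for our rate is Schick and Wefelmeyer (2009). They showed that a local U-statistic for the density of a sum of two squares loses a logarithmic factor. Autoregressions on manifolds are studied in Abuqrais and Pigoli (2026), but we know of no minimax result for their marginal density.

On the line, nondegeneracy is a modelling choice. We show that on many closed manifolds no smooth model can satisfy it, and that no estimator can avoid the resulting loss. For the smooth invertible autoregressions defined in Section 2, we prove the following.

1. If the manifold is not an H-space, the minimax squared error is at least of order $\log n/n$, for every autoregression and at every point. On any closed manifold, the same holds when the dependence on $X_{t-1}$ is homotopic to a constant.
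2. For an open dense set of autoregression maps, assumed known, an iterated version of Pelletier's estimator has integrated squared error $O(\log n/n)$. Thus the lower bound is sharp, and the rate does not depend on $d$.
3. For a spherical AR(1) model with unknown $|\rho|\le\rho_0<1$, the rate $n^{-4/(d+4)}$ is optimal exactly when $|\rho|=O(n^{-1/(d+4)})$. We determine the whole transition to $\log n/n$.

Section 2 describes the model and the estimator. Section 3 states the general results, and Section 4 treats the sphere. Section 5 concludes, and the proofs are in Section 6.

## 2 General setting and notations

Let $\mathcal M$ be a smooth compact connected Riemannian manifold without boundary, of dimension $d\ge1$, with distance $d_{\mathcal M}$. Densities and integrals refer to the Riemannian measure $\mu$, normalized to have mass one. The letters $c,C$ denote positive constants, and $\asymp$ means equality up to such constants.

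We observe $X_0,\dots,X_n$ from the stationary process
$$X_t=\Phi(X_{t-1},\varepsilon_t).\tag{2.1}$$

### Assumptions

**H1:** The kernel $K\ge0$ is bounded, vanishes outside $[0,1]$, and satisfies $\int_{\mathbb R^d}K(|v|)dv=1$.

**H2:** The map $\Phi:\mathcal M\times\mathcal M\to\mathcal M$ is $C^\infty$, and each $\Phi(x,\cdot)$ is a diffeomorphism, with inverse $\Psi(x,\cdot)$. We write $\mathcal A$ for the set of these maps, with the $C^\infty$ topology.

**H3:** Each $\varepsilon_t$ is independent of $(X_s)_{s<t}$ and has density $g\in\mathcal G$. For fixed $0<b<1$ and $L>0$, the class $\mathcal G$ consists of the $C^2$ densities with $b\le g\le1/b$, $\|\operatorname{grad}g\|\le L$ and $\|\operatorname{Hess}g\|\le L$.

### Comments on these assumptions

1. Put $w(x,y)=|\det D_y\Psi(x,y)|$. The transition density is $p(x,y)=g(\Psi(x,y))w(x,y)$. It satisfies $a\le p\le A$ for constants $0<a<1<A$ depending only on $b$ and $\Phi$.
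2. Hence there is a unique stationary density $f=f_g$. It is $C^2$ and satisfies $a\le f\le A$. The process is geometrically mixing, and its bivariate densities are bounded by $A^2$. It therefore meets the conditions that Abdillahi Isman et al. impose on the process.
3. The set $\mathcal A$ is open in $C^\infty(\mathcal M^2,\mathcal M)$, and $\Phi\mapsto\Psi$ is a homeomorphism of $\mathcal A$. The choice $\Phi(x,e)=e$ gives independent data.

For a given $\Phi$, the pointwise and integrated minimax risks are
$$R_n(y)=\inf_{\hat f}\sup_{g\in\mathcal G}\mathbb E\big(\hat f(y)-f_g(y)\big)^2,\qquad R_n=\inf_{\hat f}\sup_{g\in\mathcal G}\mathbb E\int(\hat f-f_g)^2.$$
The estimators may use $\Phi$, so lower bounds remain valid when $\Phi$ is unknown.

We use the bilinear operator
$$Q(u,v)(y)=\int u(x)\,v(\Psi(x,y))\,w(x,y)\,dx,$$
for which $f=Q(f,g)$. We also use
$$\mathcal E_y(h)=h^{-d}\,\mu^{\otimes2}\{(x,x'):d_{\mathcal M}(\Psi(x,y),\Psi(x',y))\le h\},\qquad \mathcal E(h)=\int\mathcal E_y(h)\,dy.$$
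Since $\Psi$ is Lipschitz, $c\le\mathcal E_y(h)\le h^{-d}$ for $h\le1$.

### The estimator

To cover an unknown parameter, let $\Phi_\vartheta\in\mathcal A$ depend smoothly on $\vartheta$ in a compact convex subset $\Theta$ of a Euclidean space. Choose $a,A$ valid for the whole family. A known $\Phi$ corresponds to a single point $\Theta$.

Fix $0<h_0<\min(1/2,\operatorname{inj}\mathcal M)$. Let $\hat\vartheta\in\Theta$ and $h\in(0,h_0]$ be functions of $X_0,\dots,X_{\lfloor n/2\rfloor}$. Pelletier's kernel is
$$K_h(z,e)=\frac{\operatorname{vol}(\mathcal M)}{h^d\,\theta_z(e)}K\Big(\frac{d_{\mathcal M}(z,e)}h\Big),$$
where $\theta$ is the volume density function. Since $\theta$ is symmetric, $K_h$ is a density in each variable.

Let $\ell=\lfloor\log^2n\rfloor$. In the second half of the sample, take disjoint blocks $I_\ell,I_{\ell-1},\dots,I_0$, in this time order, of sizes $n_j=\lfloor n/(4(j+1)^2)\rfloor$. Set
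$$\hat g_j=\frac1{n_j}\sum_{t\in I_j}K_h(\cdot,\hat\varepsilon_t),\qquad\hat\varepsilon_t=\Psi_{\hat\vartheta}(X_{t-1},X_t).$$
For a density $v$, put $\gamma=\int(v-A)_+$ and
$$\Pi v=v\wedge A+\frac{\gamma}{A-1+\gamma}\,(A-v\wedge A).$$
This is a density bounded by $A$. The estimator $\tilde f_n$ is defined by
$$u_\ell=1,\qquad u_{j-1}=\Pi\,Q_{\hat\vartheta}(u_j,\hat g_j)\quad(j=\ell,\dots,1),\qquad\tilde f_n=Q_{\hat\vartheta}(u_0,\hat g_0).\tag{2.2}$$

## 3 Asymptotic results

Assumptions **H1** to **H3** are in force throughout.

### 3.1 Two risk bounds

**Proposition 3.1** *For large $n$, uniformly in $\vartheta\in\Theta$, $g\in\mathcal G$ and $y\in\mathcal M$,*
$$\mathbb E\big(\tilde f_n(y)-f(y)\big)^2\le C\,\mathbb E\Big[h^4+|\hat\vartheta-\vartheta|^2+\frac{\mathcal E_{\hat\vartheta,y}(2h)+\mathcal E_{\hat\vartheta}(2h)}n\Big].$$

**Proposition 3.2** *Let $h_n=n^{-1/(d+4)}$. For $n\ge n_0$ and all $y$,*
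$$nR_n(y)\ge c\,\mathcal E_y(h_n)-C,\qquad nR_n\ge c\,\mathcal E(h_n)-C.$$
*The constants depend on $\Phi$ only through upper and lower bounds on $w$.*

### 3.2 The topological obstruction

The manifold $\mathcal M$ is an *H-space* if there are a point $o$ and a continuous product $\mathcal M\times\mathcal M\to\mathcal M$ such that left and right multiplication by $o$ are homotopic to the identity.

This is a strong restriction. The sphere $\mathbb S^d$ is an H-space only for $d=1,3,7$ (Adams (1960)). A closed manifold which is an H-space has abelian fundamental group. It also has zero Euler characteristic, by the theorem of Hopf (1941) applied to an orientable cover. In particular, the complex projective spaces of planar shape analysis are not H-spaces.

**Theorem 3.3** *Let $\Phi\in\mathcal A$. Suppose that $\mathcal M$ is not an H-space, or that $x\mapsto\Phi(x,e)$ is homotopic to a constant for some $e$. Then*
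$$\liminf_{n\to\infty}\frac{nR_n(y)}{\log n}>0\quad\text{for every }y\in\mathcal M,\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{nR_n}{\log n}>0.$$

No genericity is assumed here. The proof shows that a critical set of $\Psi(\cdot,y)$ with positive $(d-2)$-dimensional measure costs a logarithm. A smaller critical set forces an H-space structure.

### 3.3 The rate for generic autoregressions

**Theorem 3.4** *There is an open dense set $\mathcal A_0\subset\mathcal A$ with the following properties.*

1. *If $D_x\Phi(x,e)$ is invertible for all $(x,e)$, then $\Phi\in\mathcal A_0$, $R_n=O(1/n)$, and $R_n(y)=O(1/n)$ for every $y$. This case can occur only if $\mathcal M$ is a parallelizable H-space.*
2. *For every other $\Phi\in\mathcal A_0$, we have $R_n\asymp\log n/n$, and $R_n(y)=O(\log n/n)$ for almost every $y$.*

*The upper bounds are attained by (2.2) with $\Phi$ known and $h=n^{-1/4}$.*

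**Corollary 3.5** *The sphere $\mathbb S^d$ carries a map $\Phi\in\mathcal A$ with $R_n=O(1/n)$ if and only if $d\in\{1,3,7\}$. A closed connected surface carries one if and only if it is a torus. In these cases such maps contain a nonempty open set. The same statements hold for $R_n(y)$ at any given point.*

## 4 An AR(1) model on the sphere

Abdillahi Isman et al. simulate an autoregression in the polar angle, which is not smooth at the poles. We consider a smooth, rotation-equivariant counterpart on $\mathbb S^d\subset\mathbb R^{d+1}$:
$$X_t=\frac{\varepsilon_t+\rho X_{t-1}}{|\varepsilon_t+\rho X_{t-1}|},\qquad|\rho|\le\rho_0<1.\tag{4.1}$$
Define
$$r_n(\rho)=\frac{\log(2+n|\rho|^{d+4})}{n\,\max\big(|\rho|,\,n^{-1/(d+4)}\big)^{d}}.$$

**Theorem 4.1** *There are constants $c,C,n_0$, depending only on $d,b,L,K,\rho_0$, such that the following holds in model (4.1) for $n\ge n_0$, $|\rho|\le\rho_0$ and $y\in\mathbb S^d$.*

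1. *Even if $\rho$ is known, $R_n(y)\ge c\,r_n(\rho)$ and $R_n\ge c\,r_n(\rho)$.*
2. *One estimator of the form (2.2), which does not use $\rho$, satisfies*
$$\sup_{g\in\mathcal G}\mathbb E\big(\tilde f_n(y)-f(y)\big)^2\le C\,r_n(\rho).$$

Thus $r_n(\rho)\asymp n^{-4/(d+4)}$ precisely when $|\rho|$ is at most of the order of the usual optimal bandwidth. Stronger dependence improves the rate. For fixed $\rho\ne0$ the rate is $\log n/n$, in every dimension.

## 5 Conclusion

For generic smooth autoregressions with known $\Phi$, the kernel rate $n^{-4/(d+4)}$ can be improved to $\log n/n$. Unless the manifold is an H-space, no autoregression in $\mathcal A$ and no estimator can do better. The dimension disappears from the rate, although the constants still depend on it.

We have not determined the constant in front of $\log n/n$. Nor do we know whether every parallelizable closed H-space carries an autoregression with the parametric rate.

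## References

Abdillahi Isman, M., Nefzi, W., Mbaye, P., Khardani, S. and Yao, A.-F. Kernel density estimation for a stochastic process with values in a Riemannian manifold.

Abuqrais, M. and Pigoli, D. (2026). Autoregressive processes on Riemannian manifolds. arXiv:2606.24771.

Adams, J. F. (1960). On the non-existence of elements of Hopf invariant one. *Annals of Mathematics*, 72.

Church, P. T. (1963). Differentiable open maps on manifolds. *Transactions of the American Mathematical Society*, 109.

Frees, E. W. (1994). Estimating densities of functions of observations. *Journal of the American Statistical Association*, 89.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.

Giné, E. and Mason, D. M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *The Annals of Statistics*, 35.

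Gottlieb, D. H. (1965). A certain subgroup of the fundamental group. *American Journal of Mathematics*, 87.

Hatcher, A. (2002). *Algebraic Topology*. Cambridge University Press.

Hirsch, M. W. (1976). *Differential Topology*. Springer.

Hopf, H. (1941). Über die Topologie der Gruppen-Mannigfaltigkeiten und ihre Verallgemeinerungen. *Annals of Mathematics*, 42.

Kim, K. H., Zhang, T. and Wu, W. B. (2015). Parametric specification test for nonlinear autoregressive models. *Econometric Theory*, 31.

Martio, O., Rickman, S. and Väisälä, J. (1971). Topological and metric properties of quasiregular mappings. *Annales Academiae Scientiarum Fennicae A I*, 488.

Pelletier, B. (2005). Kernel density estimation on Riemannian manifolds. *Statistics & Probability Letters*, 73.

Saavedra, A. and Cao, R. (1999). Rate of convergence of a convolution-type estimator of the marginal density of a MA(1) process. *Stochastic Processes and their Applications*, 80.

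Schick, A. and Wefelmeyer, W. (2007). Uniformly root-n consistent density estimators for weakly dependent invertible linear processes. *The Annals of Statistics*, 35.

Schick, A. and Wefelmeyer, W. (2009). Non-standard behavior of density estimators for sums of squared observations. *Statistics & Decisions*, 27.

Schick, A. and Wefelmeyer, W. (2013). Uniform convergence of convolution estimators for the response density in nonparametric regression. *Bernoulli*, 19.

Truquet, L. (2016). Root-n consistent estimation of the marginal density in some time series models. arXiv:1610.09272.

## 6 Proofs

A change of variables gives $\int Q(u,v)=\int u\int v$ and $\|Q(u,v)\|_1\le\|u\|_1\|v\|_1$. Since $a\le p\le A$,
$$\|Q(u,g)\|_\infty\le A\|u\|_1,\qquad\|Q(u,g)\|_1\le(1-a)\|u\|_1\quad\text{if }\textstyle\int u=0.\tag{6.1}$$
For the second inequality, replace $p$ by $p-a$ in the integral.

### Proof of Proposition 3.1

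We work conditionally on the first half of the sample, and put $\eta=|\hat\vartheta-\vartheta|$. Given the past $\mathcal F_{t-1}$, the density of $\hat\varepsilon_t$ at $e$ is
$$p_\vartheta(X_{t-1},z)/w_{\hat\vartheta}(X_{t-1},z),\qquad z=\Phi_{\hat\vartheta}(X_{t-1},e).$$
It equals $g(e)$ when $\hat\vartheta=\vartheta$. The family is smooth and $g$ is Lipschitz, so this density is bounded and uniformly within $C\eta$ of $g$. Likewise, $|p_{\hat\vartheta}-p_\vartheta|\le C\eta$. By Taylor's formula and the symmetry of the kernel,
$$\int K_h(z,e)g(e)\,de=\int K(|v|)\,g(\exp_z(hv))\,dv=g(z)+O(h^2).$$

For $t\in I_j$, let $\xi_t=Q_{\hat\vartheta}(u_j,K_h(\cdot,\hat\varepsilon_t))(y)$. The density $u_j$ is determined before the block $I_j$ starts. Hence
$$\mathbb E(\xi_t\mid\mathcal F_{t-1})=Q_\vartheta(u_j,g)(y)+O(h^2+\eta).$$
Moreover $u_j\le A$ and $K_h(z,e)\le Ch^{-d}\mathbf 1\{d_{\mathcal M}(z,e)\le h\}$, so
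$$\mathbb E(\xi_t^2\mid\mathcal F_{t-1})\le\frac C{h^{2d}}\iint\mu\big(B(\Psi_{\hat\vartheta}(x,y),h)\cap B(\Psi_{\hat\vartheta}(x',y),h)\big)\,dx\,dx'\le C\mathcal E_{\hat\vartheta,y}(2h).$$
Put $\Delta_j=Q_{\hat\vartheta}(u_j,\hat g_j)-Q_\vartheta(u_j,g)$. Orthogonality of martingale differences gives
$$\mathbb E\Delta_j(y)^2\le C\big(h^4+\eta^2+(j+1)^2\mathcal E_{\hat\vartheta,y}(2h)/n\big).\tag{6.2}$$

Since $f\le A$, every density $v$ satisfies
$$\|\Pi v-f\|_1\le\|v\wedge A-f\|_1+\gamma=\|v-f\|_1.$$
By (6.1), it follows that $\|u_{j-1}-f\|_1\le(1-a)\|u_j-f\|_1+\|\Delta_j\|_1$. Therefore
$$|\tilde f_n(y)-f(y)|\le|\Delta_0(y)|+2A(1-a)^\ell+A\sum_{j=1}^\ell(1-a)^{j-1}\|\Delta_j\|_2.$$
Apply Minkowski's inequality, together with (6.2) and its integral over $y$. The middle term is $O(1/n)$, and is absorbed because $\mathcal E\ge c$. Averaging over the first half of the sample ends the proof. ∎

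### Proof of Proposition 3.2

Write $h=h_n$, and let $z_1,\dots,z_N$ be a maximal $h$-separated set, so that $N\le Ch^{-d}$. Take a smooth function $0\le\chi\le1$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Put
$$\varphi_j=h^{-d/2}\chi\big(d_{\mathcal M}(z_j,\cdot)/h\big),\qquad\psi_v=\sum_jv_j\Big(\varphi_j-\int\varphi_j\Big)\quad(v\in\mathbb R^N).$$
We have $\int\varphi_j\le Ch^{d/2}$. The supports have bounded overlap, so $\|\psi_v\|_2\le C|v|$.

Let $g_\tau=1+\psi_\tau$ for $\tau\in[-\delta,\delta]^N$, where $\delta=c_0n^{-1/2}$. Then $\|\psi_\tau\|_{C^2}\le C\delta h^{-d/2-2}=Cc_0$. Thus $g_\tau\in\mathcal G$ if $c_0$ is small. Let $f_\tau$ be the corresponding stationary density.

*Derivatives of $f_\tau$.* By (6.1), the operator $I-Q(\cdot,g_\tau)$ is invertible on the mean-zero functions of $L^1$. It is affine in $\tau$. So $f_\tau$ is smooth in $\tau$ with values in $L^1$, and then in the uniform norm because $f_\tau=Q(f_\tau,g_\tau)$. Its derivative in the direction $v$ satisfies
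$$\partial_vf_\tau=Q(\partial_vf_\tau,g_\tau)+Q(f_\tau,\psi_v).$$
By (6.1), $\|\partial_vf_\tau\|_1\le a^{-1}\|\psi_v\|_1$, and the first term on the right is uniformly at most $C\|\psi_v\|_1$. The second has $L^2$ norm at most $C\|\psi_v\|_2$, by Minkowski's inequality and a change of variables. Using also $f_\tau\ge a$ and $\varphi_j\ge0$, we get
$$\|\partial_vf_\tau\|_2\le C|v|,\qquad\partial_jf_\tau(y)\ge a\,Q(1,\varphi_j)(y)-Ch^{d/2}.\tag{6.3}$$

*The Bayes risk.* We use the van Trees argument (Gill and Levit (1995)). Give $\tau$ the prior density $\prod_j\delta^{-1}\cos^2(\pi\tau_j/(2\delta))$. The sample is equivalent to the independent variables $X_0,\varepsilon_1,\dots,\varepsilon_n$. Let $\lambda$ be the joint density of these variables and $\tau$. Then
$$\mathbb E(\partial_v\log\lambda)^2=\frac{\pi^2|v|^2}{\delta^2}+\mathbb E\int\frac{(\partial_vf_\tau)^2}{f_\tau}+n\,\mathbb E\int\frac{\psi_v^2}{g_\tau}\le Cn|v|^2.$$
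For any estimator of finite risk, integration by parts in $\tau$ gives
$$\mathbb E\big[(\hat f(y)-f_\tau(y))\,\partial_v\log\lambda\big]=\mathbb E\,\partial_vf_\tau(y).$$
Choose $v_j=\mathbb E\,\partial_jf_\tau(y)$. The Cauchy–Schwarz inequality, (6.3) and $Nh^d\le C$ yield
$$n\,\mathbb E(\hat f(y)-f_\tau(y))^2\ge c|v|^2\ge c\sum_jQ(1,\varphi_j)(y)^2-C.$$
Two points at distance at most $h$ lie in a common ball $B(z_j,2h)$. Hence
$$\sum_jQ(1,\varphi_j)(y)^2\ge c\iint\sum_j\varphi_j(\Psi(x,y))\,\varphi_j(\Psi(x',y))\,dx\,dx'\ge c\,\mathcal E_y(h).$$
This proves the pointwise bound. The prior does not depend on $y$, so integration over $y$ proves the other. ∎

### Proof of Theorem 3.3

Let $\mathcal H^s$ denote Hausdorff measure. Call a closed set *thin* if it is $\mathcal H^{d-2}$-null when $d\ge2$, and empty when $d=1$. Fix $y$, and let $Z$ be the set of critical points of $\Psi(\cdot,y)$.

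**Lemma 6.1** *If $Z$ is not thin, then $\mathcal E_y(h)\ge c\log(1/h)$ for small $h$.*

*Proof.* Write $m=\Psi(\cdot,y)$. Let $\sigma_i(x)$ be the singular values of $Dm(x)$, and let $J=\prod_i\sigma_i$. Uniformly in $x$ and small $v$,
$$d_{\mathcal M}(m(\exp_xv),m(x))\le|Dm(x)v|+C|v|^2.$$
In a basis of right singular vectors, the right side is at most $h$ on the box $|v_i|\le ch/(\sigma_i+\sqrt h)$. Since $\prod_i(\sigma_i+\sqrt h)\le J+C\sqrt h$, we obtain
$$\mathcal E_y(h)\ge c\int\frac{dx}{J(x)+\sqrt h}=c\int_0^\infty\frac{\mu(J\le t)}{(t+\sqrt h)^2}\,dt.$$
It is therefore enough to prove that $\mu(J\le t)\ge ct$ for small $t$.

If $d=1$, this holds because $J$ is Lipschitz and has a zero. Let $d\ge2$. Locally, $J$ is the absolute value of a smooth determinant. If this determinant has nonzero differential at some point of $Z$, we use it as a local coordinate, and the bound follows.

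Otherwise, Taylor's formula gives $J\le Cd_{\mathcal M}(\cdot,Z)^2$. Let $N(r)$ be the size of a maximal $r$-separated subset of $Z$. The balls of radius $r$ about its points cover $Z$. As $\mathcal H^{d-2}(Z)>0$, we have $N(r)r^{d-2}\ge c$ for small $r$. The open balls of radius $r/2$ are disjoint, so the $r$-neighbourhood of $Z$ has measure at least $cN(r)r^d\ge cr^2$. Take $r$ to be a small multiple of $\sqrt t$. ∎

For the next lemma, and again later, choose smooth vector fields $V_1,\dots,V_k$ that span every tangent space. Put
$$\Lambda_s(z)=\exp_z\Big(\sum_is_iV_i(z)\Big).$$
On a small ball about $0\in\mathbb R^k$, the map $s\mapsto\Lambda_s(z)$ is a submersion for every $z$.

**Lemma 6.2** *If $Z$ is thin, then $\mathcal M$ is an H-space, and no map $\Phi(\cdot,e)$ is homotopic to a constant.*

Step 1 below, and the role of codimension two, are classical in the study of branch sets; see Church (1963) and Martio et al. (1971). The argument on deck transformations in Step 3 goes back to Gottlieb (1965). The other topological facts are in Hatcher (2002).

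*Proof.* Put $\Gamma(x,x')=\Phi(y,\Psi(x,x'))$, and now let $m=\Gamma(\cdot,y)$. Then $\Gamma(y,\cdot)=\mathrm{id}$ and $m(y)=y$, and the critical set of $m$ is $Z$. If $d=1$, then $\mathcal M$ is a circle and $m$ is a covering, so only Step 5 is needed. Assume $d\ge2$.

*Step 1: removing a thin set $S$ preserves connectedness and the fundamental group.* Let $\beta:D\to\mathcal M$ be smooth, where $D$ is a segment or a two-dimensional disc. The map $(s,\zeta)\mapsto\Lambda_s(\beta(\zeta))$ is a submersion. The preimage of $S$ is thus locally diffeomorphic to a subset of $S\times\mathbb R^{k+\dim D-d}$, and so it is $\mathcal H^k$-null. Its projection on the $s$ variable is Lebesgue null.

Hence $\Lambda_s\circ\beta$ misses $S$ for arbitrarily small $s$. If $\beta(\partial D)$ misses $S$ and $s$ is small, so does the boundary homotopy $\Lambda_{ts}\circ\beta$, $0\le t\le1$. Applying this to paths and to null-homotopies proves the claim.

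*Step 2: the fundamental group.* The set $S=m(Z)$ is thin, since $m$ is Lipschitz. So is $S'=m^{-1}(S)$, because $S'\setminus Z$ is covered by countably many diffeomorphic images of subsets of $S$. The map
$$m:\mathcal M\setminus S'\to\mathcal M\setminus S$$
is a proper local diffeomorphism between connected manifolds. It is therefore a covering, with a finite number $\kappa$ of sheets.

By Step 1, $m_*$ is injective on $G=\pi_1(\mathcal M,y)$, and $H=m_*G$ has index $\kappa$. The two factors of $G\times G$ commute, and $\Gamma_*$ maps them onto $H$ and $G$. So $H$ is central. Since $G\cong H$, the finitely generated group $G$ is abelian.

*Step 3: $m$ lifts to a homotopy equivalence.* Let $\varpi:\mathcal M'\to\mathcal M$ be the $\kappa$-sheeted covering associated with $H$. Lift $m$ to $m':\mathcal M\to\mathcal M'$, which is an isomorphism on $\pi_1$. By Step 1, $\mathcal M'\setminus\varpi^{-1}(S)$ is connected. Counting sheets shows that $m'$ is a diffeomorphism over this set.

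The manifolds $\mathcal M$ and $\mathcal M'$ have the same universal cover $\widetilde{\mathcal M}$, which is orientable. Let $\tilde m:\widetilde{\mathcal M}\to\widetilde{\mathcal M}$ be the lift of $m$ fixing a base point $\tilde y$. Since $m'$ is an isomorphism on $\pi_1$, the map $\tilde m$ is the pull-back of $m'$ along $\widetilde{\mathcal M}\to\mathcal M'$. So $\tilde m$ is proper, and it has a regular value with exactly one preimage. Its degree is $\pm1$.

For compactly supported cohomology classes $\omega$, we therefore have
$$\tilde m_*\big([\widetilde{\mathcal M}]\frown\tilde m^*\omega\big)=\pm[\widetilde{\mathcal M}]\frown\omega.$$
By Poincaré duality, $\tilde m_*$ is surjective on every $H_i(\widetilde{\mathcal M};\mathbb Z)$.

These homology groups are finitely generated modules over $\mathbb Z[G]$, because $\mathcal M$ is a finite complex and $\mathbb Z[G]$ is Noetherian. Lift $\Gamma$ to $\widetilde\Gamma$ with $\widetilde\Gamma(\tilde y,\cdot)=\mathrm{id}$. For $\alpha\in G$, the map $\widetilde\Gamma(\alpha\tilde y,\cdot)$ is the deck transformation $m_*\alpha$. A path from $\alpha\tilde y$ to $\tilde y$ makes it homotopic to the identity. Thus $H$ acts trivially on homology.

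Since $G/H$ is finite, each $H_i(\widetilde{\mathcal M};\mathbb Z)$ is a finitely generated abelian group. A surjective endomorphism of such a group is bijective. So $\tilde m$ is a homology isomorphism of simply connected complexes, and by Whitehead's theorem it is a homotopy equivalence. Consequently $m'$ is an isomorphism on all homotopy groups, and it is a homotopy equivalence too.

*Step 4: the product.* The map $\Gamma\circ(\mathrm{id}\times\varpi)$ sends $\pi_1(\mathcal M\times\mathcal M')$ into $H$. It lifts to a map $\mathcal M\times\mathcal M'\to\mathcal M'$ whose restrictions to the two axes are $m'$ and the identity. Composing the first variable with a based homotopy inverse of $m'$ makes $\mathcal M'$ an H-space. The homotopy equivalent manifold $\mathcal M$ is then an H-space.

*Step 5: the map $\Phi(\cdot,e)$.* We have shown that $m_*$ is injective on all homotopy groups. Let $e=\Psi(y,y)$. The identity $\Phi(x,\Psi(x,y))=y$ gives
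$$\Phi(\cdot,e)_*\alpha=(m_*\alpha)^{-1},\qquad\alpha\in\pi_i(\mathcal M,y),\ i\ge1.$$
A closed manifold of positive dimension is not contractible, so one of these groups is nonzero. Hence $\Phi(\cdot,e)$ is not homotopic to a constant. The maps $\Phi(\cdot,e')$ are all homotopic to one another, since $\mathcal M$ is connected. ∎

Under either hypothesis of Theorem 3.3, the two lemmas give $\liminf_n\mathcal E_y(h_n)/\log n>0$ for every $y$. Fatou's lemma gives the same for $\mathcal E(h_n)$. Proposition 3.2 concludes the proof. ∎

### Proof of Theorem 3.4

Let $U$ be the compact manifold of triples $(x,u,y)$ with $x,y\in\mathcal M$ and $u\in T_x\mathcal M$ a unit vector. Define $\mathcal A_0$ by two conditions.

- **(T1)** On $\{x\ne x'\}$, the map $(x,x',y)\mapsto(\Psi(x,y),\Psi(x',y))$ is transverse to the diagonal.
- **(T2)** On $U$, the map $(x,u,y)\mapsto D_x\Psi(x,y)u$ is transverse to the zero section of $T\mathcal M$.

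For small $r>0$, put
$$F_r(x,u,y)=r^{-1}\exp^{-1}_{\Psi(x,y)}\Psi(\exp_x(ru),y).$$
This is a section of a vector bundle of rank $d$ over $U$. It extends smoothly to $r=0$, with $F_0=D_x\Psi(x,y)u$. In local trivializations, it depends continuously on $(\Psi,r)$ in the $C^1$ norm.

*Openness.* If (T2) holds, there is $r_0>0$ such that $F_r$ is transverse to zero for $0\le r\le r_0$, for $\Psi$ and for all nearby maps. For these maps we get (T2), and also (T1) on $0<d_{\mathcal M}(x,x')\le r_0$. On the compact set $d_{\mathcal M}(x,x')\ge r_0$, condition (T1) is open.

*Density.* Embed $\mathcal M$ by a map $\iota$ in an affine hyperplane of some $\mathbb R^q$ that misses the origin. For small $k\times q$ matrices $B$, the map
$$\Psi_B(x,y)=\Lambda_{B\iota(x)}(\Psi(x,y))$$
belongs to $\mathcal A$.

If $x\ne x'$, the vectors $\iota(x)$ and $\iota(x')$ are linearly independent. So $B\mapsto(\Psi_B(x,y),\Psi_B(x',y))$ is a submersion. The vectors $\iota(x)$ and $D\iota(x)u$ are also independent. Varying $BD\iota(x)u$ with $B\iota(x)$ fixed moves $D_x\Psi_B(x,y)u$ in every direction of its fibre.

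Both transversality conditions therefore hold when $B$ is included among the variables. By the parametric transversality theorem (Hirsch (1976), Chapter 3), they hold for almost every fixed small $B$. This proves density.

*The size of $\mathcal E$.* Let $\Phi\in\mathcal A_0$, and decrease $r_0$ if necessary. Near each zero of $F_0$, the $d$ components of $F_r$ can be completed to a coordinate system on $U$, uniformly in $r\le r_0$. Away from these zeros, $|F_r|\ge c$. By compactness, if $F_0$ has a zero,
$$\operatorname{vol}\{|F_r|\le t\}\asymp\min(t,1)^d,\qquad 0\le r\le r_0,\ t>0.$$
If $F_0$ has no zero, then $|F_r|\ge c$ everywhere.

In polar coordinates, the contribution to $h^d\mathcal E(h)$ of the pairs with $d_{\mathcal M}(x,x')\le r_0$ is of order
$$\int_0^{r_0}r^{d-1}\operatorname{vol}\{|F_r|\le h/r\}\,dr.$$
This is $\asymp h^d\log(1/h)$ in the first case, and $O(h^d)$ in the second. The remaining pairs contribute $O(h^d)$, by (T1) and compactness.

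Now apply parametric transversality with $y$ as the parameter. For almost every $y$, both conditions hold with $y$ fixed, and the same calculation gives $\mathcal E_y(h)=O(\log(1/h))$.

*Conclusion.* We have $D_x\Phi+D_e\Phi\,D_x\Psi=0$. So $F_0$ has a zero exactly when $D_x\Phi$ is singular somewhere. Propositions 3.1 and 3.2 now prove part 2.

In part 1, each $\Psi(\cdot,y)$ is a local diffeomorphism, so (T1) and (T2) hold. The image of $\mu$ under $\Psi(\cdot,y)$ has a bounded density, so $\mathcal E_y$ is bounded, as is $\mathcal E$. Proposition 3.1 gives the rates. Lemma 6.2 shows that $\mathcal M$ is an H-space. Finally, for fixed $y$, the isomorphisms
$$(D_y\Psi(x,y))^{-1}D_x\Psi(x,y):T_x\mathcal M\to T_y\mathcal M$$
trivialize $T\mathcal M$. ∎

### Proof of Corollary 3.5

Necessity follows from Theorem 3.3 and the facts recalled before it. Indeed, the torus is the only closed surface with abelian fundamental group and zero Euler characteristic.

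Conversely, take $\Phi(x,e)=x\cdot e$, using the product of the torus, or of the unit complex numbers, quaternions or octonions. This map is a diffeomorphism in each variable. It satisfies the open condition in part 1 of Theorem 3.4. ∎

### Proof of Theorem 4.1

Write $x^\perp=x-(x\cdot y)y$. The inverse map in model (4.1) is
$$\Psi_\rho(x,y)=-\rho x^\perp+\sqrt{1-\rho^2|x^\perp|^2}\;y.\tag{6.4}$$
Indeed, this is a unit vector, and adding $\rho x$ gives a positive multiple of $y$. So **H2** holds, with bounds on $w$ that are uniform in $|\rho|\le\rho_0$.

*The size of $\mathcal E$.* By (6.4),
$$d_{\mathcal M}(\Psi_\rho(x,y),\Psi_\rho(x',y))\asymp|\rho|\,|x^\perp-x'^\perp|.$$
Under $\mu$, the vector $x^\perp$ has density proportional to $(1-|z|^2)^{-1/2}$ on the unit ball of $\mathbb R^d$. For $|z|\le1$ and $t\le1$, this law gives the ball $B(z,t)$ a mass of order $t^d(1-|z|+t)^{-1/2}$. Thus, for $t\le1$,
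$$\mu^{\otimes2}\{|x^\perp-x'^\perp|\le t\}\asymp t^d\int_0^1\frac{(1-s)^{d-1}}{\sqrt{s(s+t)}}\,ds\asymp t^d\log(2+1/t).$$
For $t\ge1$, the left side is of order one. Hence, uniformly in $\rho$, $y$ and $h\le1$,
$$\mathcal E_{\rho,y}(h)\asymp\frac{\log(2+|\rho|/h)}{\max(|\rho|,h)^d}.\tag{6.5}$$

*Proof of part 1.* At $h=h_n$, the right side of (6.5) is of order $nr_n(\rho)$. It tends to infinity uniformly in $\rho$, as one sees by separating the cases $|\rho|\le\sqrt{h_n}$ and $|\rho|>\sqrt{h_n}$. Proposition 3.2 gives the claim.

*An estimator of $\rho$.* Let $O_i$ be the $2^{d+1}$ open orthants. For $|r|\le\rho_0$, put
$$z_i=\mathbb E[\mathbf 1_{O_i}(X_0)X_0],\qquad T_i(r)=\mathbb E[\mathbf 1_{O_i}(X_0)\,X_0\cdot\Psi_r(X_0,X_1)]-z_i\cdot\mathbb E\Psi_r(X_0,X_1).$$
Since $\varepsilon_1$ is independent of $X_0$, we have $T_i(\rho)=0$.

Each $z_i$ lies in $O_i$, so no linear form is positive on all of them. Hence there are $\lambda_i\ge0$ with $\sum\lambda_i=1$ and $\sum\lambda_iz_i=0$. By (6.4) and $(x\cdot y)^2=1-|x^\perp|^2$,
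$$\partial_r\big(x\cdot\Psi_r(x,y)\big)=-|x^\perp|^2\Big(1+\frac{r\,x\cdot y}{\sqrt{1-r^2|x^\perp|^2}}\Big)\le-(1-\rho_0)|x^\perp|^2.$$
The density of $(X_0,X_1)$ is at least $a^2$. It follows that $\sum_i\lambda_iT_i'(r)\le-c$, and so
$$\max_i|T_i(r)|\ge c|r-\rho|.$$

Define $\hat T_i$ by replacing each expectation with an average over the first half of the sample. Let $\hat\rho$ be the smallest minimizer of $\max_i|\hat T_i(r)|$ on $[-\rho_0,\rho_0]$. Then
$$c|\hat\rho-\rho|\le2\sup_r\max_i|\hat T_i(r)-T_i(r)|.$$
By (6.1), averages of bounded functions of $(X_{t-1},X_t)$ have variance $O(1/n)$. The functions averaged here are uniformly bounded, and so are their derivatives in $r$. Apply the inequality $\sup|W|\le|W(0)|+\int|W'|$ to each centred average $W$. This gives, uniformly in $\rho$ and $g$,
$$\mathbb E(\hat\rho-\rho)^2\le C/n.\tag{6.6}$$

*Proof of part 2.* Use (2.2) with $\hat\vartheta=\hat\rho$ and
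$$h=\big(n\max(|\hat\rho|,h_n)^d\big)^{-1/4}\le h_n.$$
If $|\hat\rho|\le h_n$, then $h=h_n$. Otherwise $(|\hat\rho|/h)^4=n|\hat\rho|^{d+4}$. In both cases, (6.5) gives
$$h^4+\mathcal E_{\hat\rho,y}(2h)/n\le Cr_n(\hat\rho)\qquad\text{for all }y.$$
By Proposition 3.1 and (6.6), the risk is at most $C\,\mathbb Er_n(\hat\rho)+C/n$.

On the event $|\hat\rho-\rho|\le h_n/2$, we have $r_n(\hat\rho)\le Cr_n(\rho)$. By (6.6), the complement has probability at most $C/(nh_n^2)$. Since $r_n\le Ch_n^4$ everywhere, the complement contributes $O(1/n)$. Finally $r_n(\rho)\ge c/n$, which completes the proof. ∎
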